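# A Sharp Scale Separation Threshold for Non-Convex Maximum Marginal Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akyildiz, Ottobre and Souttar proved that a slow-fast Langevin system, with scale separation $\epsilon$ and inverse temperature $\beta$, approximates the maximum marginal likelihood estimate of a strongly log-concave model. We remove convexity from both the posterior and the marginal likelihood. At low temperature, the system finds the global maximiser provided $\epsilon\beta$ stays below $\Gamma/(\sigma^2\mathcal D)$. Here $\Gamma$ is the log-likelihood gap between the two best modes, $\mathcal D$ is the sum of the depths of the non-optimal modes, and $\sigma$ bounds the speed at which the posterior moves with the parameter. Below this threshold we prove finite-time bounds for the diffusion and for its Euler–Maruyama scheme with step $\delta$. The long-time weak error is $O(1/\beta+\delta/\epsilon)$. The threshold is optimal, constant included: above it there are models in which the global maximiser has exponentially small limiting probability. For strongly log-concave models we also give a mean-square bound with explicit constants.

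## 1 Introduction

Fitting a latent variable model $p_\theta(x,y)$ to data $y$ usually means maximising $p_\theta(y)=\int p_\theta(x,y)\,dx$ over $\theta$. This is the maximum marginal likelihood estimation (MMLE) problem. The integral is rarely available, so practical methods interleave a sampler for $x$ with an optimiser for $\theta$ [2, 5, 9].

Akyildiz, Ottobre and Souttar [1] describe such methods by two coupled Langevin diffusions. The latent variable runs $1/\epsilon$ times faster than the parameter, and the parameter receives noise at inverse temperature $\beta$. Their main theorem [1, Theorem 1] is an estimate of the form
$$|\mathbb Ef(\theta_t)-f(\theta^\star)|^2\le C_f\,(\epsilon+\beta^{-1}+e^{-2\mu t}),\tag{1}$$
where $\theta^\star$ is the maximiser. It requires three strong convexity assumptions and a growth condition. They give multimodal likelihoods as one reason for adding noise to the parameter, but their theory does not cover that case.

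With several modes, the relative size of $\epsilon$ and $1/\beta$ matters. If $\epsilon\to0$ first and $\beta\to\infty$ afterwards, averaging theory leads to the global maximiser. An algorithm must fix both at once, and its cost grows like $1/\epsilon$. We determine how large $\epsilon$ may be.

**Contributions.**

- We prove convergence to the global maximiser, without convexity, when $\epsilon\beta\le\eta<\Gamma/(\sigma^2\mathcal D)$ (Theorem 1). Thus the scaling $\epsilon\asymp1/\beta$, which balances the two errors in (1), survives the loss of convexity. The weak error is of order $\beta^{-1}$, where (1) gives $\beta^{-1/2}$. The theorem also covers the discretised algorithm.
- We show that the threshold cannot be increased, whatever the number of modes and their depths (Theorem 2).
- For smooth, strongly log-concave models we prove a mean-square version of (1) with explicit constants, using none of the other assumptions of [1] (Theorem 3).

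Section 2 defines $\Gamma$, $\mathcal D$ and $\sigma$, and Section 3 introduces the dynamics. Section 4 states the results and compares them with earlier work. Section 5 lists the assumptions and intermediate results. All proofs are in the Appendix.

## 2 Background

### 2.1 Problem definition

The data $y$ are fixed. For $z=(\theta,x)\in\mathbb R^{d_\theta}\times\mathbb R^{d_x}$ put
$$U(z)=-\log p_\theta(x,y),\qquad F(\theta)=-\log p_\theta(y),\qquad \pi_\theta(dx)=e^{F(\theta)-U(\theta,x)}dx.$$
Then $\pi_\theta$ is the posterior and $\nabla F(\theta)=\pi_\theta(\nabla_\theta U)$. We seek the global minimiser $\theta^\star$ of $F$. By a *mode* we mean a local minimiser of $F$.

### 2.2 Depths of the modes

Let $G$ be a coercive $C^2$ function with finitely many critical points $c_0,\dots,c_n$. Number them so that $G_k:=G(c_k)$ is non-decreasing. Let $h_{kl}$ be the infimum of $\max_\psi G$ over continuous paths $\psi$ from $c_k$ to $c_l$. The *depth* of $c_k$, $k\ge1$, and the *total depth* of $G$ are
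$$D_k=\min_{l<k}h_{kl}-G_k,\qquad \mathcal D(G)=\sum_{k=1}^nD_k .$$
Only local minimisers have positive depth, and the sum does not depend on how ties are numbered (see Appendix A.5). We set
$$\mathcal D=\mathcal D(F),\qquad \Gamma=\min\{F(c)-F(\theta^\star):\ c\ne\theta^\star\text{ is a mode}\}.$$
If $\theta^\star$ is the only mode, then $\mathcal D=0$ and $\Gamma=\infty$.

### 2.3 Background on stochastic averaging

The frozen process has generator $\mathcal L^\theta=\Delta_x-\nabla_xU(\theta,\cdot)\cdot\nabla_x$, semigroup $P^\theta_t$ and invariant law $\pi_\theta$. Let the $\mathbb R^{d_\theta}$-valued function $\phi$ solve the Poisson equation
$$\mathcal L^\theta\phi=g:=\nabla_\theta U-\nabla F,\qquad \phi(\theta,0)=0,\tag{2}$$
and define
$$\sigma=\sup_z\|\nabla_x\phi(z)\|_{\rm op}.$$
Since $\partial_{\theta_i}\pi_\theta+\operatorname{div}_x(\pi_\theta\nabla_x\phi_i)=0$, the number $\sigma$ bounds the velocity with which the posterior is transported as $\theta$ varies.

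If $\nabla_x^2U\ge\kappa\,{\rm Id}$, then $\sigma\le\sup\|\nabla_x\nabla_\theta U\|_{\rm op}/\kappa$. If $\pi_\theta$ is Gaussian with fixed covariance, then $\sigma$ is the Lipschitz constant of its mean.

## 3 Stochastic averaging approach to MMLE

We treat the diffusion of [1] and its discretisation together. Let $\delta=0$ or $1/\delta\in\mathbb N$. Put $\underline t=\delta\lfloor t/\delta\rfloor$, with $\underline t=t$ if $\delta=0$, and call $t$ a *grid time* if $t=\underline t$. Let $W=(W^0,W^1)$ be a standard Brownian motion, and let $Z_t=(\theta_t,X_t)$ solve
$$\begin{aligned}
d\theta_t&=-\nabla_\theta U(Z_{\underline t})\,dt+\sqrt{2/\beta}\,dW^0_t,\\
dX_t&=-\epsilon^{-1}\nabla_xU(Z_{\underline t})\,dt+\sqrt{2/\epsilon}\,dW^1_t,
\end{aligned}\tag{3}$$
with deterministic $Z_0$. For $\delta=0$ this is the slow-fast system of [1]. For $\delta>0$ its values at grid times are the iterates of their Slow-Fast Langevin Algorithm (SFLA). The step size of the latent update is
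$$\gamma=\delta/\epsilon .$$

The following heuristic explains the threshold. The process $\theta_t+\epsilon\phi(Z_t)$ has drift close to $-\nabla F$ and covariance rate close to $2\beta^{-1}a(Z_t)$, where
$$a=\Sigma\Sigma^{\top}={\rm Id}+\epsilon\beta\,\nabla_x\phi\,\nabla_x\phi^{\top},\qquad \Sigma=\big({\rm Id},\ \sqrt{\epsilon\beta}\,\nabla_x\phi\big).\tag{4}$$
So the sampler heats the parameter by a state-dependent factor between $1$ and $1+\epsilon\beta\sigma^2$. In the worst case it heats every climb away from $\theta^\star$, of total height $\mathcal D+\Gamma$, and no climb towards it, of total height $\mathcal D$. The optimiser is still preferred if $(\mathcal D+\Gamma)/(1+\epsilon\beta\sigma^2)>\mathcal D$.

## 4 Main results

Assumptions 1 and 2 are stated in Section 5.1. They ask for smoothness, confinement, finitely many critical points of $F$, and a unique non-degenerate optimiser. Both follow from the hypotheses of [1, Theorem 1].

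**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\zeta>0$, and let $\eta>0$ satisfy*
$$\eta\,\sigma^2\,\mathcal D<\Gamma.\tag{5}$$
*There are $C,\beta_0,\gamma_0>0$, depending only on $U,\eta,\zeta$, with the following property. Suppose $\beta\ge\beta_0$, $\epsilon\le\eta/\beta$ and $\gamma\le\gamma_0$, and put $\lambda=e^{-\beta(\mathcal D+\zeta)}$. Then, for all $Z_0$ and all grid times $t$,*
$$\mathbb E|\theta_t-\theta^\star|^2\le C\Big(\frac1\beta+\gamma^2+(1+|Z_0|^2)e^{-\lambda t}\Big).\tag{6}$$
*Moreover, for every $f\in C^2(\mathbb R^{d_\theta})$ with bounded first and second derivatives,*
$$|\mathbb Ef(\theta_t)-f(\theta^\star)|\le C\big(\|\nabla f\|_\infty+\|\nabla^2f\|_\infty\big)\Big(\frac1\beta+\gamma+(1+|Z_0|^2)e^{-\lambda t}\Big).\tag{7}$$

Condition (5) is optimal in the following sense.

**Theorem 2.** *Fix positive numbers $\Gamma,\sigma,D_1,\dots,D_N$, put $\mathcal D=\sum_iD_i$, and let $\eta\sigma^2\mathcal D>\Gamma$. There is a model with $d_\theta=d_x=1$ and Gaussian posteriors such that:*

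1. *Assumptions 1 and 2 hold, $\Gamma$ and $\sigma$ take the given values, and the non-optimal modes have depths $D_1,\dots,D_N$.*
2. *There are $r,c,\beta_0,\gamma_0>0$ such that, for $\beta\ge\beta_0$, $\epsilon=\eta/\beta$, $\gamma\le\gamma_0$ and every $Z_0$, along grid times,*
$$\lim_{t\to\infty}\mathbb P(|\theta_t-\theta^\star|\le r)\le e^{-c\beta}.$$

**Note 1.** Some comments on these statements.

- Many shallow modes restrict $\epsilon$ as much as one deep mode. The total depth in (5) cannot be replaced by the largest depth, which governs simulated annealing [13].
- In Theorem 2, $\epsilon\to0$ as $\beta\to\infty$, and the invariant law $\propto e^{-\beta F}$ of the averaged equation concentrates at $\theta^\star$. Hence the averaging estimate behind (1), which is uniform in both $t$ and $\beta$, is false under our assumptions. Theorem 1 needs a different proof.
- The bound $\gamma_0$ does not depend on $\beta$, and the discretisation bias in (7) is of first order in $\delta/\epsilon$. The corresponding term in [1, Proposition 1] is $G(\epsilon,\beta)\delta^\xi$, with $\xi<1/2$ and $G$ unspecified.
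- The constants $C,\beta_0,\gamma_0$ are not explicit, and we do not claim that $\lambda$ is optimal. Equality in (5) is left undecided. Optimality refers to the class of models with given $\Gamma$, $\sigma$ and depths. A particular model may tolerate a larger $\eta$.

Under joint convexity no relation between $\epsilon$ and $\beta$ is needed, and all constants can be computed.

**Theorem 3.** *Assume only that $U\in C^2$ and $\mu\,{\rm Id}\le\nabla^2U\le L\,{\rm Id}$ with $\mu>0$, and put $\chi=L/\mu$. For $\delta=0$, $\epsilon\in(0,1]$, $\beta\in(0,\infty]$ and $t\ge0$,*
$$\big(\mathbb E|\theta_t-\theta^\star|^2\big)^{1/2}\le\Big[e^{-2\mu t}\varrho_0^2+\frac{d_\theta}{\mu}\Big(\frac1\beta+\chi\epsilon+\frac{\chi^2\epsilon^2}4\Big)\Big]^{1/2}+2\epsilon\sqrt{\frac{\chi d_\theta}\mu},$$
*where $\varrho_0^2=|\theta_0-\theta^\star|^2+\epsilon\int|X_0-x|^2\,\pi_{\theta^\star}(dx)$.*

This implies (1) for every Lipschitz $f$. It drops three hypotheses of [1]: the third-derivative bound, the $\theta$-uniform growth bound on $\nabla_xU$, and the weak-coupling condition (their Assumption 4). It allows $\beta=\infty$, and the long-time error does not involve $d_x$.

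### 4.1 Relation to literature

The estimate (1) rests on the uniform-in-time averaging theorem of Crisan et al. [7]. A related analysis of persistent contrastive divergence is given in [18].

Xie and Zhang [19] recently proved uniform-in-time averaging under ergodicity assumptions, without contractivity. Stoltz and Vanden-Eijnden [17] expand the invariant law of a two-temperature system in the scale separation. Both results allow non-convexity, but they hold at fixed temperature, with constants that depend on the mixing of the averaged process. They do not identify how $\epsilon$ must scale with $\beta$. Kassing and Miwa [14] let $\epsilon$ decrease in time, without parameter noise, and obtain convergence to locally stable equilibria.

Among other MMLE methods, the non-convex theory of the SOUL algorithm [9] concerns stationary points. The error bounds for particle methods in [2, 5, 8] assume convexity, or inequalities of log-Sobolev or Polyak–Łojasiewicz type that exclude non-optimal modes.

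Our proofs use several known ideas:

- The corrector $\epsilon\phi$ is classical [16].
- Describing small-noise invariant laws through spanning trees is due to Freidlin and Wentzell [11, Chapter 6]. Related multiplicative perturbation bounds for finite chains appear in [15].
- Azizian et al. [3] used the tree method to show that state-dependent noise can make stochastic gradient descent prefer a non-global minimum.
- The quantity $\mathcal D$ is known in topology as total persistence in dimension zero [6].
- The ergodicity proof combines a generalised coupling [4] with the argument of Hairer and Mattingly [12].

To our knowledge, the criterion (5), its optimality and the resulting bounds for (3) are new.

## 5 Statement of assumptions and proofs

We first remove the fast fluctuations from the drift of $\theta_t$. We then bound the probabilities of rare transitions from above and below. Finally we deduce ergodicity and locate the invariant law.

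In this section $\eta>0$ is fixed and need not satisfy (5). A statement holds *eventually* if it holds for all large enough $\beta$, all $\epsilon\le\eta/\beta$ and all small enough $\gamma$. The thresholds may depend on the quantities fixed earlier in the statement. Constants $c,C>0$ never depend on $\beta,\epsilon,\delta,t$ or $Z_0$.

### 5.1 Assumptions

**Assumption 1** (Latent variable). $U\in C^3$, and the first and second derivatives of $\nabla_xU$ with respect to $z$ are bounded. There are $\kappa,R_0>0$ such that, for all $\theta,x,x'$,
$$\langle\nabla_xU(\theta,x)-\nabla_xU(\theta,x'),x-x'\rangle\ge\kappa|x-x'|^2-R_0.$$

**Assumption 2** (Marginal likelihood). $F\in C^3$, $\nabla^2F$ is bounded, and $\langle\nabla F(\theta),\theta\rangle\ge\kappa|\theta|^2-R_0$. The function $F$ has finitely many critical points and a unique global minimiser $\theta^\star$, and $\nabla^2F(\theta^\star)>0$.

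**Example 1.** Let $U=\frac{\tau}{2}|\theta|^2+\frac12|x-B\theta|^2+\ell(x)$, where $\tau>0$ and $\ell\in C^3$ has bounded derivatives of orders one to three. This includes logistic and Student observation models. All the smoothness and confinement conditions hold, so only the last sentence of Assumption 2 needs checking. Both $\pi_\theta$ and $p_\theta(y)$ may be multimodal.

Assumptions 1 and 2 are in force for the rest of this section.

### 5.2 The corrected parameter process

**Lemma 1.** *(i) There is a map $m$ with bounded first and second derivatives such that, with $\tilde x=x-m(\theta)$,*
$$|\nabla_xU(\theta,m(\theta))|\le C,\qquad |g(z)|+|\nabla^2_\theta U(z)|\le C(1+|\tilde x|).$$
*(ii) Equation (2) has a unique solution that is $C^2$ and Lipschitz in $x$. The map $\nabla_x\phi$ is bounded and Lipschitz in $z$.*

In particular $\nabla U$ has linear growth, so (3) is well posed. Put $\xi_t=|W_t-W_{\underline t}|/\sqrt\delta$, with $\xi_t=0$ if $\delta=0$. For a constant $A\ge1$ chosen in Appendix A.2, define
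$$V(z)=1+|\theta|^2+A\epsilon|\tilde x|^2,\qquad \Xi_t=1+|Z_t|+\xi_t,\qquad \mathcal K_T=\sup_{t\le T}V(Z_t)+\int_0^T\Xi_t^2\,dt.$$

**Lemma 2.** *Eventually,*
$$\mathbb E_zV(Z_t)\le e^{-ct}V(z)+C_0,\qquad \mathbb E_z|Z_t|^2\le CV(z)\big(1+\epsilon^{-1}e^{-ct/\epsilon}\big).\tag{8}$$
*Also, for every $T$ there are $c_T,C_T>0$ such that, for all $R$,*
$$\mathbb P_z(\mathcal K_T>R)\le e^{\beta(C_TV(z)-c_TR)},\qquad \mathbb P_\rho(\mathcal K_T>R)\le e^{\beta(C_T-c_TR)}.\tag{9}$$
*Here $\rho$ is any law that is invariant at grid times.*

**Lemma 3.** *Eventually there is a process $Y_t$, given by a time-independent function of $Z_t$, such that*
$$dY_t=\big(-\nabla F(\theta_t)+b_t+q_t\big)dt+\sqrt{2/\beta}\,\Sigma_t\,dW_t,$$
*where*
$$|Y_t-\theta_t|+|\Sigma_t-\Sigma(Z_t)|\le C(\beta^{-1}+\epsilon|X_t|),\qquad |b_t|\le C\beta^{-1}\Xi_t^2,$$
$$|q_t|\le C\sqrt\gamma\,\Xi_t,\qquad |\mathbb E[q_t\mid\mathcal F_{\underline t}]|\le C\gamma(1+|Z_{\underline t}|).$$

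### 5.3 Estimates for rare transitions

To prove Theorems 1 and 2 together, we fix $G\in C^2$, a bounded continuous function $\alpha\ge1$ and a constant $\Lambda\ge1$. We consider those $\epsilon,\beta$ for which
$$\nabla F=\alpha\nabla G,\qquad \alpha(\theta)\,{\rm Id}\le a(\theta,x)\le\Lambda\,\alpha(\theta)\,{\rm Id}.\tag{10}$$
By (4), the choice $G=F$, $\alpha=1$, $\Lambda=1+\eta\sigma^2$ is always available. In every case $G$ is coercive and has the same critical points as $F$. We use the notation of Section 2.2 for $G$.

For a Lipschitz path $\psi$ put
$$S(\psi)=\frac14\int\frac{|\dot\psi+\nabla F(\psi)|^2}{\alpha(\psi)}\,dt.$$
Let $I(\theta,\theta')$ be the infimum of $S$ over paths from $\theta$ to $\theta'$ of any finite duration. It satisfies the triangle inequality. Unit-speed segments give $I(\theta,\theta')\le C|\theta-\theta'|$ on compact sets, so $I$ is continuous. Finally put $\mathcal A_t=\int_0^t(\alpha|\nabla G|^2)(\theta_s)\,ds$.

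**Lemma 4.** *(i) Fix $T,R,\zeta>0$. Eventually, for all $z$ and $u\in\mathbb R$,*
$$\mathbb P_z\Big(\mathcal K_T\le R,\ \sup_{t\le T}G(\theta_t)-G(\theta_0)\ge u\Big)\le e^{-\beta(u/\Lambda-\zeta)},\tag{11}$$
$$\mathbb P_z\Big(\mathcal K_T\le R,\ \tfrac12\mathcal A_T\ge G(\theta_0)-G_0+u\Big)\le e^{-\beta(u/(2\Lambda)-\zeta)}.\tag{12}$$
*(ii) Fix $R_1,\zeta>0$. For every large enough integer $T$ there is $R$ such that, for every $r>0$, eventually*
$$\mathbb P_z\big(|\theta_T-c_l|\le r,\ V(Z_T)\le R\big)\ge e^{-\beta(I(\theta,c_l)+\zeta)}\tag{13}$$
*for all $l$ and all $z=(\theta,x)$ with $V(z)\le R_1$.*

**Lemma 5.** *(i) Every tree on $\{0,\dots,n\}$ with root $i$ and parent map $p$ satisfies*
$$\sum_{k\ne i}(h_{k,p(k)}-G_k)\ge\mathcal D(G)+G_i-G_0.$$
*(ii) Some tree with root $0$ and parent map $p_0$ satisfies $\sum_{k\ne0}I(c_k,c_{p_0(k)})=\mathcal D(G)$. Moreover $I(\theta,c_0)\le\mathcal D(G)$ for all $\theta$.*

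*(iii) If $c_k$ is not a local minimiser, then $I(c_k,c_l)=0$ for some $l$ with $G_l<G_k$.*

### 5.4 Ergodicity and concentration

**Proposition 1.** *Fix $\zeta>0$ and put $\lambda=e^{-\beta(\mathcal D(F)+\zeta)}$. Eventually (3) has a unique law $\rho$ that is invariant at grid times. For measurable $|\varphi|\le V$ and grid times $t$,*
$$|\mathbb E_z\varphi(Z_t)-\rho(\varphi)|\le CV(z)e^{-\lambda t}.$$

**Proposition 2.** *Under (10) there are $r,c>0$ such that, eventually,*
$$\rho(|\theta-c_i|\le r)\le e^{-c\beta}$$
*for every critical point $c_i$ that is not a local minimiser or that satisfies $G_i-G_0>(\Lambda-1)\mathcal D(G)$.*

## 6 Conclusions

At low temperature, the slow-fast Langevin system and SFLA solve non-convex MMLE problems with $\epsilon$ proportional to $1/\beta$. Every constant of proportionality below $\Gamma/(\sigma^2\mathcal D)$ works for all models with these characteristics, and no constant above it does. The optimal relaxation rate, and explicit constants outside the convex case, are left open.

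## Appendix A: Proofs

We use the exponential inequality for a continuous local martingale $M$ with $M_0=0$:
$$\mathbb P\Big(\sup_t\big(M_t-\tfrac s2\langle M\rangle_t\big)\ge u\Big)\le e^{-su},\qquad s>0.\tag{14}$$

### A.1 Proof of Lemma 1

(i) By Assumption 1, $\pi_\theta$ has Gaussian tails, locally uniformly in $\theta$. This justifies the differentiations and integrations by parts below.

For independent $X,X'\sim\pi_\theta$ we have
$$\mathbb E\langle\nabla_xU(\theta,X)-\nabla_xU(\theta,X'),X-X'\rangle=2d_x,$$
so the variance of $\pi_\theta$ is bounded uniformly in $\theta$. The derivative of its mean is $-\operatorname{Cov}_{\pi_\theta}(x,\nabla_\theta U)$, which is bounded because $\nabla_\theta U$ is uniformly Lipschitz in $x$. Let $m$ be the convolution of this mean with a fixed smooth, compactly supported density. Then $m$ has bounded first and second derivatives, and $\pi_\theta(|\tilde x|^2)\le C$.

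The functions $\nabla_xU$, $g$ and $\nabla_\theta^2U$ are uniformly Lipschitz in $x$. Their $\pi_\theta$-means are $0$, $0$ and $\nabla^2F+\operatorname{Cov}_{\pi_\theta}(\nabla_\theta U)$, all of which are bounded. This proves (i).

(ii) We use two known gradient bounds. For Brownian motion with a Lipschitz drift that is dissipative as in Assumption 1, reflection coupling [10] gives
$$\operatorname{Lip}(P_t^\theta\varphi)\le Ce^{-ct}\operatorname{Lip}(\varphi).$$
The constants depend only on $\kappa$, $R_0$ and the Lipschitz constant of the drift. The Bismut–Elworthy–Li formula gives $\operatorname{Lip}(P_t^\theta\varphi)\le Ct^{-1/2}\|\varphi\|_\infty$ for $t\le1$.

Suppose that $\psi$ is $C^2$ and Lipschitz, and that $\mathcal L^\theta\psi=\varphi_1+\varphi_2$ with $\varphi_1$ Lipschitz and $\varphi_2$ bounded. Then $\psi=P_t^\theta\psi-\int_0^tP_s^\theta(\varphi_1+\varphi_2)\,ds$. Letting $t\to\infty$ gives
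$$\operatorname{Lip}(\psi)\le C\big(\operatorname{Lip}(\varphi_1)+\|\varphi_2\|_\infty\big).\tag{15}$$
In particular, (2) has at most one such solution.

Put $\phi(\theta,x)=-\int_0^\infty(P_t^\theta g(x)-P_t^\theta g(0))\,dt$. This function is Lipschitz in $x$, uniformly in $\theta$. Since $\pi_\theta(g)=0$, it solves (2) in the sense of distributions. By elliptic regularity it is $C^2$ in $x$.

For a vector $v\in\mathbb R^{d_\theta+d_x}$, the function $\psi(x)=\phi(z+v)-\phi(z)$ satisfies
$$\mathcal L^\theta\psi=[g(z+v)-g(z)]+\nabla_x\phi(z+v)\,[\nabla_xU(z+v)-\nabla_xU(z)].$$
The first term is $C|v|$-Lipschitz in $x$, and the second is bounded by $C|v|$. By (15), $|\nabla_x\phi(z+v)-\nabla_x\phi(z)|\le C|v|$. ∎

### A.2 Proof of Lemma 2

From (3), $|Z_t-Z_{\underline t}|\le C\gamma(1+|Z_{\underline t}|)+C\sqrt\gamma\,\xi_t$. Since $\delta\le\gamma\eta/\beta$, eventually
$$1+|Z_{\underline t}|\le C\Xi_t,\qquad |X_t-X_{\underline t}|+\beta|\theta_t-\theta_{\underline t}|\le C\sqrt\gamma\,\Xi_t.\tag{16}$$
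Let $\tilde X_t=X_t-m(\theta_t)$. Itô's formula, Lemma 1(i), the two confinement conditions and Young's inequality give
$$\begin{aligned}
d|\theta_t|^2&\le\big[-\kappa|\theta_t|^2+C_1(1+|\tilde X_t|^2)+C\gamma\,\Xi_t^2\big]dt+dM_t',\\
\epsilon\,d|\tilde X_t|^2&\le\big[-\kappa|\tilde X_t|^2+C+C(\gamma+\epsilon)\Xi_t^2\big]dt+dM''_t.
\end{aligned}\tag{17}$$
The brackets of $M'$ and $M''$ grow at rate at most $C(\beta^{-1}+\epsilon)\Xi_t^2$.

Take $A=1+C_1/\kappa$. Since $\Xi_t^2\le C(1+|\theta_t|^2+|\tilde X_t|^2+\xi_t^2)$, eventually
$$dV(Z_t)\le\big[-3c\,\Xi_t^2+C(1+\xi_t^2)\big]dt+dM_t,\qquad d\langle M\rangle_t\le C\beta^{-1}\Xi_t^2\,dt.$$
As $V(Z_t)\le C\Xi_t^2$, taking expectations gives the first bound in (8). The second line of (17) then gives
$$\epsilon\tfrac d{dt}\mathbb E_z|\tilde X_t|^2\le-\tfrac\kappa2\mathbb E_z|\tilde X_t|^2+CV(z).$$
Since $|\tilde X_0|^2\le V(z)/\epsilon$, the second bound in (8) follows.

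Choose $c'>0$ with $c'V(Z_t)\le c\,\Xi_t^2$, and let $\hat M_t=\int_0^te^{c's}dM_s$. For $t\le T$ and a suitable $c_T'>0$,
$$e^{c't}V(Z_t)+c\int_0^t\Xi_s^2\,ds\le V(z)+\mathcal R,\tag{18}$$
where
$$\mathcal R=C_T\int_0^T(1+\xi_s^2)\,ds+\sup_{s\le T}\big(\hat M_s-c_T'\beta\langle\hat M\rangle_s\big).$$
We may take $T$ to be an integer. If $\delta>0$, then $\int_0^T\xi_s^2ds$ is $\delta$ times a sum of $T/\delta$ independent copies of $\int_0^1|W_s|^2ds$. This variable has a finite exponential moment, and $\beta\delta\le\eta$. Together with (14) and Cauchy–Schwarz, this gives $\mathbb E_ze^{s\beta\mathcal R}\le e^{C_T\beta}$ for $0\le s\le s_T$, where $s_T>0$. Since $\mathcal K_T\le C(V(z)+\mathcal R)$, the first bound in (9) follows.

Let $\mathcal W=e^{s_1\beta V}$. By (18) with $T=1$,
$$\mathbb E_z\mathcal W(Z_1)\le e^{C\beta}\,\mathcal W(z)^{\exp(-c')}\le\tfrac12\mathcal W(z)+e^{C'\beta}.$$
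Iterate this inequality and apply invariance to $\min(\mathcal W,N)$, then let $N\to\infty$. We get $\rho(\mathcal W)\le2e^{C'\beta}$. Hence $\mathbb E_\rho e^{c_T\beta\mathcal K_T}\le e^{C_T\beta}$ for small $c_T$, which gives the second bound in (9). ∎

### A.3 Proof of Lemma 3

Let $\tilde\phi$ be the mollification of $\phi$ in $\theta$ at scale $1/\beta$. By Lemma 1(ii) and the normalisation $\phi(\theta,0)=0$, the function $\tilde\phi$ is $C^2$ in $z$ and
$$|\tilde\phi|+|\nabla_\theta\tilde\phi|+\beta^{-1}|\nabla_\theta^2\tilde\phi|\le C|x|,\qquad|\nabla_x\tilde\phi-\nabla_x\phi|\le C/\beta.$$
Also $|\mathcal L^\theta\tilde\phi-g|\le C(1+|z|)/\beta$, because $|\nabla_\theta g|\le C(1+|z|)$, $\nabla_xU$ is Lipschitz and $\nabla_x\phi$ is bounded.

Put $Y_t=\theta_t+\epsilon\tilde\phi(Z_t)$ and $B=({\rm Id},\nabla_x\tilde\phi)$. Itô's formula gives the stated equation with
$$\begin{aligned}
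\Sigma_t&=\big({\rm Id}+\epsilon\nabla_\theta\tilde\phi,\ \sqrt{\epsilon\beta}\,\nabla_x\tilde\phi\big)(Z_t),\\
q_t&=B(Z_t)\big[\nabla U(\theta_{\underline t},X_t)-\nabla U(Z_{\underline t})\big],\\
b_t&=(\mathcal L^{\theta_t}\tilde\phi-g)(Z_t)+B(Z_t)\big[\nabla U(Z_t)-\nabla U(\theta_{\underline t},X_t)\big]\\
&\qquad+\epsilon\big[\beta^{-1}\Delta_\theta\tilde\phi(Z_t)-\nabla_\theta\tilde\phi(Z_t)\nabla_\theta U(Z_{\underline t})\big].
\end{aligned}$$
The pathwise bounds follow from (16) and $|\nabla^2U|\le C(1+|z|)$.

For the conditional mean write $X_t-X_{\underline t}=\ell+N$. Here $|\ell|\le C\gamma(1+|Z_{\underline t}|)$, and $N$ is centred Gaussian with variance $O(\gamma)$, independent of $\mathcal F_{\underline t}$. The map $B$ is bounded and Lipschitz, and $x\mapsto\nabla U(\theta,x)$ has bounded first and second derivatives. Therefore
$$q_t=B(Z_{\underline t})\,\nabla_x\nabla U(Z_{\underline t})\,N+O\big(|\ell|+|N|^2+|Z_t-Z_{\underline t}|\,|N|\big).$$
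The first term has conditional mean zero. The remainder has conditional mean $O(\gamma(1+|Z_{\underline t}|))$. ∎

### A.4 Proof of Lemma 4

Write $o(1)$ for a quantity whose modulus has a deterministic bound tending to zero as $\beta\to\infty$ and $\gamma\to0$, with $T$ and $R$ fixed. Note that $\epsilon|x|\le C\sqrt{\epsilon V(z)}$. On $\{\mathcal K_T\le R\}$ the path $\theta$ stays in a fixed compact set, and Lemma 3 gives
$$\sup_{t\le T}\big(|Y_t-\theta_t|+|\Sigma_t-\Sigma(Z_t)|\big)+\int_0^T(|b_t|+|q_t|)\,dt=o(1).\tag{19}$$

(i) Let $M$ be the local martingale part of $G(Y)$. On $\{\mathcal K_T\le R\}$, Itô's formula, (10) and (19) give, for $t\le T$,
$$G(\theta_t)-G(\theta_0)=-\mathcal A_t+M_t+o(1),\qquad \beta\langle M\rangle_t\le2\Lambda\mathcal A_t+o(1).$$
On the event in (11), therefore, $\sup_t(M_t-\frac\beta{2\Lambda}\langle M\rangle_t)\ge u-o(1)$. On the event in (12), since $G\ge G_0$, we have $M_T-\frac\beta{4\Lambda}\langle M\rangle_T\ge u-o(1)$. Both claims follow from (14).

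(ii) The initial points $\theta$ lie in a compact set. Choose nearly optimal paths from the points of a fine finite net to each $c_l$. Precede each by a short unit-speed segment, and prolong it by resting at $c_l$, which costs nothing. For every large integer $T$, this gives paths $\psi$ on $[0,T]$ from any such $\theta$ to $c_l$ with $S(\psi)\le I(\theta,c_l)+\zeta/2$. Their Lipschitz constants are uniformly bounded.

Put $w_t=\dot\psi_t+\nabla F(\psi_t)$ and
$$u_t=\sqrt{\beta/2}\;\Sigma(Z_t)^{\top}a(Z_t)^{-1}w_t,\qquad\text{so that}\qquad \tfrac12|u_t|^2\le\frac{\beta|w_t|^2}{4\alpha(\theta_t)}\le C\beta.$$
Let $\mathbb Q$ be the Girsanov measure under which $\tilde W=W-\int u\,dt$ is a Brownian motion. Then $\mathbb E_z(d\mathbb Q/d\mathbb P)^2\le e^{C\beta}$. By Cauchy–Schwarz and (9), we can fix $R$ such that $\mathbb Q(\mathcal K_T>R)\le e^{-\beta}$.

On $\{\mathcal K_T\le R\}$, (19) gives
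$$\theta_t-\psi_t=-\int_0^t\big(\nabla F(\theta_s)-\nabla F(\psi_s)\big)ds+\sqrt{2/\beta}\int_0^t\Sigma_s\,d\tilde W_s+o(1).$$
The martingale term, stopped when $V$ exceeds $R$, has bracket $O(1/\beta)$. By the Doob and Gronwall inequalities, $\sup_{t\le T}|\theta_t-\psi_t|\to0$ in $\mathbb Q$-probability, uniformly in $z$.

Also $\int_0^Tu\cdot d\tilde W$ has variance $O(\beta)$. So eventually, with $\mathbb Q$-probability at least $1/2$, the event in (13) occurs and
$$\log\frac{d\mathbb Q}{d\mathbb P}=\int_0^Tu\cdot d\tilde W+\frac12\int_0^T|u|^2dt\le\beta\big(S(\psi)+\zeta/4\big).$$
The probability in (13) is thus at least $\frac12e^{-\beta(I(\theta,c_l)+3\zeta/4)}$. ∎

### A.5 Proof of Lemma 5

By (10), the actions of a path $\psi$ on $[0,T]$ and of its time reversal differ by $G(\psi_T)-G(\psi_0)$. Applying this to paths and to their initial pieces gives
$$I(\theta,\theta')-I(\theta',\theta)=G(\theta')-G(\theta),\qquad S(\psi)\ge\max_\psi G-G(\psi_0).$$
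Hence $\tilde h_{kl}:=G_k+I(c_k,c_l)$ is symmetric, and $\tilde h_{kl}\ge h_{kl}$.

Every solution of $\dot\psi=-\nabla F(\psi)$ has zero action, does not increase $G$, and converges to a critical point. So the closed sets $E_k=\{\theta:I(\theta,c_k)=0\}$ cover $\mathbb R^{d_\theta}$.

(iii) Take points tending to $c_k$ at which $G<G_k$. Infinitely many of them flow to the same $c_l$, and $G_l<G_k$. By continuity $I(c_k,c_l)=0$. In particular $D_k=0$.

(i) For $u\ge G_0$, declare $k$ and $l$ equivalent if $k=l$ or $h_{kl}\le u$. Let $N(u)+1$ be the number of classes. An index $k\ge1$ is the smallest in its class exactly when $G_k+D_k>u$. Thus
$$N(u)=\#\{k\ge1:G_k+D_k>u\}.$$
This also shows that $\mathcal D(G)$ does not depend on the numbering of ties.

Any spanning tree has at least $N(u)$ edges with $h>u$. Integrating over $u\ge G_0$, its total $h$-weight is at least $\sum_{k\ge1}(G_k+D_k)$. Subtracting $\sum_{k\ne i}G_k$ proves (i).

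(ii) We claim that the graph with edges $\{\tilde h_{kl}\le u\}$ has the same classes as its components. Each component lies in a class, since $\tilde h\ge h$.

Conversely, let $h_{ij}\le u<u'$, and join $c_i$ to $c_j$ by a path on which $G\le u'$. The path is connected and covered by finitely many closed sets $E_k$. Hence some chain of these sets leads from $E_i$ to $E_j$, with consecutive members meeting on the path. If $\theta\in E_k\cap E_l$ is such a meeting point, then
$$\tilde h_{kl}\le G_k+I(c_k,\theta)=G(\theta)\le u'.$$
Since $\tilde h$ takes finitely many values, the claim follows on taking $u'$ close to $u$.

Kruskal's minimum spanning tree for $\tilde h$ therefore has exactly $N(u)$ edges of weight above $u$. Its total weight is $\sum_{k\ge1}(G_k+D_k)$. Rooting it at $0$ gives the first assertion. The second follows from the triangle inequality, because every $\theta$ lies in some $E_k$. ∎

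### A.6 Proof of Proposition 1

Let $P_t$ denote the transition kernel of (3) over a grid time $t$. Use Lemma 4(ii) with $G=F$, $R_1=8C_0$ and $\zeta/4$ in place of $\zeta$. Take $T$ so large that $P_{T+1}V\le V/4+C_0$. Together with Lemma 5(ii), this gives $R$ such that, for each fixed $r\in(0,1/8)$, eventually
$$P_T(z,E)\ge e^{-\beta(\mathcal D+\zeta/4)}\quad\text{if }V(z)\le8C_0,\qquad E:=\{|\theta-\theta^\star|\le r,\ V\le R\}.\tag{20}$$

*Step 1: coupling from $E$.* Let $z,z'\in E$, and let $Z$ solve (3) from $z$. Let $t_1$ and $t_2$ be the first grid times not below $r$ and $\epsilon$ respectively. We construct a process $Z'$ from $z'$ in three stages. The constants $C_R$ do not depend on $r$.

- On $[0,t_1]$, let $Z'$ solve (3) with the same noise. By (8), $\|\theta_{t_1}-\theta_0\|_{L^2}\le C_R(t_1+\sqrt\epsilon+\beta^{-1/2})$, and likewise for $\theta'$. So eventually $\|\theta'_{t_1}-\theta_{t_1}\|_{L^2}\le C_Rr$. By (8) again, $Z'_{t_1}$ and all $Z_t$ with $t\ge t_1$ have $L^2$ norm at most $C_R$.
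- On $[t_1,2t_1]$, let $\theta'-\theta$ decrease linearly to zero, while $X'$ follows its equation with the same noise. If $\delta>0$, Assumption 1 gives, for $v=X'-X$ and grid times $t$,
$$|v_{t+\delta}|\le(1-c\gamma)|v_t|+C\gamma(1+|\theta'_t-\theta_t|).$$
If $\delta=0$, the corresponding differential inequality holds. In both cases $\|v_t\|_{L^2}\le C_R$.
- On $[2t_1,2t_1+t_2]$, keep $\theta'=\theta$ and let $v$ decrease linearly to zero. Afterwards set $Z'=Z$.

The process $Z'$ solves (3) with $W$ replaced by $W+\int u\,dt$, for an adapted $u=(u^0,u^1)$. By the linear growth of $\nabla U$, we have $\mathbb E|u^0_t|^2\le C_R\beta$ during the last two stages and $\mathbb E|u_t^1|^2\le C_R/\epsilon$ during the last one. Otherwise these components vanish.

The relative entropy of the law of $W+\int u\,dt$ with respect to Wiener measure is at most $\frac12\mathbb E\int|u|^2dt$; see [4]. Since $Z'_1=Z_1$, eventually
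$${\rm KL}\big(P_1(z,\cdot)\,\|\,P_1(z',\cdot)\big)\le C_R\big(\beta(r+\epsilon)+1\big)\le C_R'\beta r.$$
By the Bretagnolle–Huber inequality, two laws have common mass at least $\frac12e^{-{\rm KL}}$. Fix $r$ with $C'_Rr<\zeta/4$. Combining this with (20), the laws $P_{T+1}(z,\cdot)$ and $P_{T+1}(z',\cdot)$ eventually have common mass at least
$$\omega:=e^{-\beta(\mathcal D+\zeta/2)}\qquad\text{whenever }V(z),V(z')\le8C_0.$$

*Step 2: contraction.* Following [12], put $s=\omega/(8C_0)$ and
$$\mathsf d(z,z')=\mathbf 1_{z\ne z'}\big(1+sV(z)+sV(z')\big).$$
For $z\ne z'$, couple $P_{T+1}(z,\cdot)$ and $P_{T+1}(z',\cdot)$ maximally. If $V(z)+V(z')\le8C_0$, the expected distance is at most $1-\omega+4sC_0=1-\omega/2$. Otherwise it is at most
$$1+\tfrac s2\big(V(z)+V(z')\big)\le\frac{1+\omega/2}{1+\omega}\,\mathsf d(z,z').$$
So $P_{T+1}$ contracts the associated weighted total variation distance by the factor $1-\omega/4$.

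Every invariant law has finite $V$-moment by (8), so $P_{T+1}$ has exactly one invariant law $\rho$. Since the kernels commute, $\rho$ is invariant at all grid times. For $|\varphi|\le V$, the contraction and (8) give
$$|P_t\varphi(z)-\rho(\varphi)|\le CV(z)\min\{1,\omega^{-1}e^{-c\omega t}\}\le CV(z)\,\omega^{-1/\beta}e^{-c\omega t/\beta}.$$
The factor $\omega^{-1/\beta}$ does not depend on $\beta$, and eventually $c\omega/\beta\ge\lambda$. ∎

### A.7 Proof of Proposition 2

Fix a small $\zeta>0$, to be chosen at the end. Take $r$ so small that the closed balls $B_k$ of radius $r$ about the $c_k$ are disjoint. We also require that $G$ oscillates by at most $\zeta$ on $B_k$, and that $I(\cdot,c_k)\le\zeta$ there.

We work under $\mathbb P_\rho$ and observe the process at integer times. Define
$$o_k=\mathbb P_\rho(\theta_0\in B_k),\qquad J_{kl}=\mathbb P_\rho\big(\theta_0\in B_k,\ \text{the first ball met by }\theta_1,\theta_2,\dots\text{ is }B_l\big).$$
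The first-return map to a set preserves the stationary measure restricted to that set. Hence $\sum_lJ_{kl}=o_k=\sum_lJ_{lk}$. For every set $\mathcal S$ of indices it follows that
$$J(\mathcal S):=\sum_{k\in\mathcal S,\,l\notin\mathcal S}J_{kl}=\sum_{k\notin\mathcal S,\,l\in\mathcal S}J_{kl}.\tag{21}$$
All the estimates below hold eventually.

*Step 1: lower bound on the flow across a cut.* By (9) and (13), there is $K_0$ with $o_k\ge e^{-K_0\beta}$ for all $k$. Choose $R_1$ with $\rho(V>R_1)\le\frac12e^{-K_0\beta}$. Then (13) gives an integer $T$ with
$$\mathbb P_\rho(\theta_0\in B_k,\ \theta_T\in B_l)\ge\tfrac12\,o_k\,e^{-\beta(I(c_k,c_l)+2\zeta)}.$$
Suppose $k\in\mathcal S$ and $l\notin\mathcal S$. Decompose according to the last integer time before $T$ spent in a ball indexed by $\mathcal S$. This shows that the left side is at most $T\,J(\mathcal S)$. Since $J(\mathcal S)=J(\mathcal S^c)$ by (21), we obtain
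$$J(\mathcal S)\ge o_k\,e^{-\beta(I(c_k,c_l)+3\zeta)}\qquad\text{whenever }\mathcal S\text{ separates }k\text{ from }l.\tag{22}$$

*Step 2: long excursions are negligible.* We show that for every $K$ there is an integer $T$ with
$$\mathbb P_\rho\Big(\theta_1,\dots,\theta_T\notin\bigcup_kB_k\Big)\le e^{-K\beta}.\tag{23}$$
Choose $R_2$ with $\mathbb P_\rho(\mathcal K_1>R_2)\le e^{-(K+1)\beta}$. On $\{\mathcal K_1\le R_2\}$, for $t\le1$,
$$|\theta_t-\theta_0|\le C\sqrt{tR_2}+\sqrt{2/\beta}\,|W_t^0|.$$
So there is $s\in(0,1)$, independent of $T$, such that $\sup_{t\le s}|\theta_t-\theta_0|>r/2$ has probability at most $2e^{-(K+1)\beta}$.

Outside $T$ time shifts of this event, the event in (23) forces $\mathcal A_T\ge c_rs(T-1)$. Here $c_r>0$ is a lower bound for $|\nabla G|^2$ at distance at least $r/2$ from the critical points.

On $\{\mathcal K_1\le R_2\}$ the value $G(\theta_0)$ is bounded independently of $T$. We may thus fix $T$ so large that (12) applies with $u=2\Lambda(K+2)$ and with $1$ in place of $\zeta$. Then choose $R$ with $\mathbb P_\rho(\mathcal K_T>R)\le e^{-(K+1)\beta}$. The exceptional probabilities sum to at most $(2T+3)e^{-(K+1)\beta}$, which proves (23).

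*Step 3: upper bound on individual flows.* Let $k\ne l$. A continuous path from $B_k$ to $B_l$ reaches height $h_{kl}-\zeta$, so $G$ rises along it by at least $h_{kl}-G_k-2\zeta$. Take $K=K_0+\max_{k,l}(h_{kl}-G_k)$. By (23), (9), and (11) applied conditionally on $Z_0$,
$$J_{kl}\le o_k\,e^{-\beta((h_{kl}-G_k)/\Lambda-3\zeta)}+2e^{-K\beta}\le o_k\,e^{-\beta((h_{kl}-G_k)/\Lambda-4\zeta)}.\tag{24}$$

*Step 4: comparison of two trees.* Fix $i\ne0$ and grow a tree from $\mathcal S_1=\{i\}$. At step $j=1,\dots,n$, choose $k\notin\mathcal S_j$ and $p(k)\in\mathcal S_j$ maximising $J_{k,p(k)}$. Then set $\mathcal S_{j+1}=\mathcal S_j\cup\{k\}$. By (21),
$$\prod_{k\ne i}J_{k,p(k)}\ge(n+1)^{-2n}\prod_{j=1}^nJ(\mathcal S_j).\tag{25}$$

Now consider the tree $p_0$ of Lemma 5(ii). Any $\nu$ of the nested cuts $\mathcal S_j$ divide the indices into $\nu+1$ non-empty blocks. At least $\nu$ edges of $p_0$ join different blocks, and each of these crosses one of the $\nu$ cuts. By Hall's marriage theorem, the $n$ cuts can be matched bijectively with the $n$ edges $\{k,p_0(k)\}$ so that each edge crosses its cut.

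Apply (22) along this matching to the right side of (25), and apply (24) to the left side. By Lemma 5(i) and (ii),
$$\Big(\prod_{k\ne i}o_k\Big)e^{-\beta\left[(\mathcal D(G)+G_i-G_0)/\Lambda-4n\zeta\right]}\ge(n+1)^{-2n}\Big(\prod_{k\ne0}o_k\Big)e^{-\beta[\mathcal D(G)+3n\zeta]}.$$
All $o_k$ are positive and $o_0\le1$. Therefore
$$o_i\le(n+1)^{2n}\exp\Big(-\beta\Big[\frac{G_i-G_0-(\Lambda-1)\mathcal D(G)}\Lambda-7n\zeta\Big]\Big).\tag{26}$$

*Step 5: the other critical points.* Suppose $c_i$ is not a local minimiser, and let $\mathcal S=\{k:G_k\ge G_i\}$. Let $g_*$ be the smallest positive difference between critical values. For $k\notin\mathcal S$ and $l\in\mathcal S$ we have $h_{kl}-G_k\ge g_*$. Lemma 5(iii), (21), (22) and (24) give
$$o_i\,e^{-3\zeta\beta}\le J(\mathcal S)\le(n+1)^2e^{-\beta(g_*/\Lambda-4\zeta)}.\tag{27}$$

The proposition follows from (26) and (27) once $\zeta$ is small enough, depending only on $G$ and $\Lambda$. ∎

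### A.8 Proof of Theorem 1

Apply Proposition 2 with $G=F$ and $\Lambda=1+\eta\sigma^2$. By (5), every ball $B_k$ with $k\ge1$ has exponentially small $\rho$-mass.

Outside these balls, $|\theta-\theta^\star|\le C|\nabla F(\theta)|$. This holds near $\theta^\star$ by non-degeneracy, at infinity by confinement, and elsewhere by compactness. Hence
$$\rho(|\theta-\theta^\star|^2)\le C\rho(|\nabla F|^2)+Ce^{-c\beta}.\tag{28}$$

We work under $\mathbb P_\rho$. By (9), each moment of $\mathcal K_1$ is bounded uniformly in the parameters, and (16) gives $\rho(|z|^2)\le C$. The variables $Y_0$ and $Y_1$ have the same law. So Lemma 3 and Itô's formula for $F(Y)$ give
$$0=\mathbb E\int_0^1\big\langle\nabla F(Y_t),-\nabla F(\theta_t)+q_t\big\rangle\,dt+O(1/\beta).$$
We have $|Y_t-\theta_{\underline t}|+|\theta_t-\theta_{\underline t}|\le C\Xi_t/\beta$. Replacing both $Y_t$ and $\theta_t$ by $\theta_{\underline t}$ therefore costs $O(1/\beta)$. Conditioning $q_t$ on $\mathcal F_{\underline t}$ and using $Z_{\underline t}\sim\rho$, we get
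$$\rho(|\nabla F|^2)\le C/\beta+C\gamma\,\rho(|\nabla F|^2)^{1/2}.$$
With (28), this yields
$$\rho(|\theta-\theta^\star|^2)\le C(1/\beta+\gamma^2).\tag{29}$$

In the same way, $\mathbb EY_1=\mathbb EY_0$ gives $|\rho(\nabla F)|\le C(1/\beta+\gamma)$. By Assumption 2,
$$\nabla F(\theta)=\nabla^2F(\theta^\star)(\theta-\theta^\star)+O(|\theta-\theta^\star|^2)$$
on the whole space. So $|\rho(\theta-\theta^\star)|\le C(1/\beta+\gamma)$. Taylor's formula then gives
$$|\rho(f)-f(\theta^\star)|\le C\big(\|\nabla f\|_\infty+\|\nabla^2f\|_\infty\big)(1/\beta+\gamma).\tag{30}$$

Finally, $|\theta-\theta^\star|^2\le CV$, $|f-f(\theta^\star)|\le C\|\nabla f\|_\infty V$ and $V(z)\le C(1+|z|^2)$. Proposition 1 turns (29) and (30) into (6) and (7). ∎

### A.9 Proof of Theorem 2

Choose a smooth coercive $F$ on $\mathbb R$, quadratic near $\pm\infty$, whose critical points $s_0<s_1<\dots<s_{2N}$ are non-degenerate and satisfy
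$$F(s_0)=0,\qquad F(s_{2i-1})=\Gamma+D_i,\qquad F(s_{2i})=\Gamma\qquad(1\le i\le N).$$
Then $\theta^\star=s_0$ and the gap is $\Gamma$. For $u\ge\Gamma$, the set $\{F\le u\}$ has $1+\#\{i:\Gamma+D_i>u\}$ components. So the depths of the non-optimal modes are $D_1,\dots,D_N$, in some order. Between $s_0$ and $s_{2N}$, the total ascent of $F$ is $\mathcal D+\Gamma$ and the total descent is $\mathcal D$.

Let $m$ be smooth, with $0\le m'\le\sigma$ and $\max m'=\sigma$. Require $m'$ to be supported in the ascending intervals $(s_{2i-2},s_{2i-1})$. Define
$$U(\theta,x)=F(\theta)+\tfrac12(x-m(\theta))^2+\tfrac12\log2\pi.$$
This model has negative marginal log-likelihood $F$ and satisfies Assumptions 1 and 2. The solution of (2) is $\phi=m'(\theta)x$, so $\sup|\partial_x\phi|=\sigma$.

When $\epsilon\beta=\eta$, formula (4) gives $a=1+\eta\,m'(\theta)^2$. Thus (10) holds with
$$\alpha=a,\qquad \Lambda=1,\qquad G(\theta)=\int_{s_0}^\theta\frac{F'(s)}{1+\eta\,m'(s)^2}\,ds.$$
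Let $m'$ increase to $\sigma$ on the ascending intervals. By dominated convergence,
$$G(s_{2N})-G(s_0)\longrightarrow\frac{\mathcal D+\Gamma}{1+\eta\sigma^2}-\mathcal D<0.$$
Fix $m$ for which this difference is negative. Then $G(\theta^\star)>\min G$. Proposition 2 with $\Lambda=1$ gives $\rho(|\theta-\theta^\star|\le r)\le e^{-c\beta}$. By Proposition 1, the law of $Z_t$ converges to $\rho$ in total variation. ∎

### A.10 Proof of Theorem 3

By the Prékopa–Leindler inequality $F$ is strongly convex, so $\theta^\star$ is well defined. We need the Poisson equation only at $\theta^\star$. Put $g=\nabla_\theta U(\theta^\star,\cdot)$, which has $\pi_{\theta^\star}$-mean zero, and let $\phi_\star=-\int_0^\infty P^{\theta^\star}_tg\,dt$.

*Step 1: bounds on $\phi_\star$.* Take two frozen processes driven by the same noise. Let $j_t$ be their difference, and let $H$ be the average of $\nabla^2U$ over the segment joining them. Then $\dot j=-H_{xx}j$, and the two values of $g$ differ by $H_{\theta x}j$. Cauchy–Schwarz for the positive form $H$ gives
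$$|H_{\theta x}j|\le\sqrt{L\langle j,H_{xx}j\rangle}\le\sqrt\chi\,\frac{\langle j,H_{xx}j\rangle}{|j|}=-\sqrt\chi\,\frac d{dt}|j|.$$
Integrating in time shows that $\phi_\star$ is $\sqrt\chi$-Lipschitz. It is centred, it solves $\mathcal L^{\theta^\star}\phi_\star=g$, and it is $C^2$ by elliptic regularity. Its Jacobian has squared Frobenius norm at most $\chi d_\theta$. By the Poincaré inequality, $\pi_{\theta^\star}(|\phi_\star|^2)\le\chi d_\theta/\mu$.

*Step 2: comparison with the stationary frozen process.* Let $X^\star$ solve the second equation of (3) with $\theta=\theta^\star$, the same $W^1$, and an independent initial value of law $\pi_{\theta^\star}$. Put
$$Y=\theta-\theta^\star+\epsilon\phi_\star(X^\star),\qquad w=(Y,\,X-X^\star),\qquad v=(\epsilon\phi_\star(X^\star),\,0).$$
Then $\|v_t\|_{L^2}\le b:=\epsilon\sqrt{\chi d_\theta/\mu}$. Also $\nabla U(\theta,X)-\nabla U(\theta^\star,X^\star)=H(w-v)$ for a symmetric matrix $H$ with spectrum in $[\mu,L]$. Itô's formula gives
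$$\begin{aligned}
dY&=-[H(w-v)]_\theta\,dt+\sqrt{2/\beta}\,dW^0+\sqrt{2\epsilon}\,\nabla\phi_\star(X^\star)\,dW^1,\\
\epsilon\,d(X-X^\star)&=-[H(w-v)]_x\,dt.
\end{aligned}$$
Completing the square in the non-negative form $H-\mu\,{\rm Id}$ gives
$$\langle w,H(w-v)\rangle\ge\mu|w|^2-\mu|Y||v|-\tfrac L4|v|^2.$$

Let $e(t)^2=\mathbb E(|Y_t|^2+\epsilon|X_t-X_t^\star|^2)$. Since $\epsilon\le1$,
$$(e^2)'\le-2\mu\,e\,(e-b)+2\mu K,\qquad K=\frac{d_\theta}\mu\Big(\frac1\beta+\chi\epsilon+\frac{\chi^2\epsilon^2}4\Big).$$
The function $k=(e-b)_+$ therefore satisfies $(k^2)'\le-2\mu k^2+2\mu K$ almost everywhere, and $k(0)\le\varrho_0$. Hence $k(t)^2\le\exp(-2\mu t)\varrho_0^2+K$. The theorem follows from
$$\|\theta_t-\theta^\star\|_{L^2}\le e(t)+b\le k(t)+2b.\qquad∎$$
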